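# Trading Variables for Degree in Reformulations of Linearly Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange multiplier expressions remove all multiplier variables from a bilevel problem whose lower-level constraints are nondegenerate. We ask how many extra variables are needed under degeneracy. We consider polynomial data and $m$ linear lower-level constraints of rank $r$, whose active sets have corank at most $\kappa$. The size of a polynomial description of the KKT set is the sum of its degrees. Let $\Phi=\binom{\lceil r/2\rceil+\kappa}{\kappa+1}$. Up to a factor polynomial in $m$ and the degree of the data, size $\Phi$ suffices with no extra variable, and size $\Phi^{1/k}$ suffices with $k\ge1$ extra variables. Conversely, for $r\ge3$, size $\Phi^{1/(k+1)}-2$ is necessary on an open set of strongly convex quadratic problems. This determines the worst-case trade-off up to one variable and a polynomial factor. For fixed $\kappa$, we also remove the gap of one variable.

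## 1 Introduction

In bilevel optimization, a *leader* chooses a decision while anticipating the optimal reply of a *follower*. Hyperparameter learning is a standard example, in which the follower trains a model and the leader selects the parameters of the training problem. Most solution methods first pass to a single-level problem. Its number of variables and its degrees then govern the cost of global methods such as Moment-SOS relaxations.

We study the problem

$$\min_{(x,y)\in X}\ F(x,y)\quad s.t.\quad y\in S(x), \tag{1.1}$$

in which $S(x)$ collects the minimizers of

$$(P_x):\quad \min_y\ f(x,y)\quad s.t.\quad g(x,y):=Ay-b(x)\ge0 .$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, the matrix $A\in\mathbb R^{m\times p}$ has rank $r\ge1$, and $f,b$ are polynomial. The Karush-Kuhn-Tucker (KKT) set is

$$\mathcal K=\{(x,y):\ \exists\lambda\in\mathbb R^m,\ \ \nabla_yf(x,y)=A^\top\lambda,\ \ 0\le g(x,y)\perp\lambda\ge0\}. \tag{1.2}$$

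If $f$ is convex in $y$, then (1.1) is the minimization of $F$ over $X\cap\mathcal K$.

The classical reformulation keeps the $m$ variables $\lambda$. Huang, Nie, Wang and Zhong [1] replace them by *Lagrange multiplier expressions* (LMEs) [2, 3], so that the dimension of (1.1) does not grow. Their general formula needs linearly independent active constraints. This condition can fail at some $x$ in a way that no small perturbation repairs [4]. For such problems, Nie, Ye and Zhong [5] write $\mathcal K$ as a union of up to $\binom mr$ multiplier-free pieces. The Jacobian equations of [6] also avoid multipliers, but they do not impose their signs.

Real algebraic geometry offers general results of a similar kind. One extra variable turns a system of inequalities into a single equation [7], and a $d$-dimensional polyhedron can be defined by $d$ polynomial inequalities [8]. These results do not give small degrees. Lower bounds on the size of lifted descriptions are known for conic lifts [9, 10], whereas $\mathcal K$ is usually nonconvex.

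This leaves a basic question about the approach of [1]. *If only $k$ extra variables are allowed, and they need not be multipliers, how large must an exact description of $\mathcal K$ be?* We know of no earlier lower bound for this question. Our results are the following.

- We show that $\mathcal K$ is always defined by one system of polynomial inequalities in $(x,y)$, without a disjunction or a constraint qualification. Its size is optimal in the worst case, up to a polynomial factor.
- We prove that $k\ge1$ extra variables reduce the size bound to its $k$-th root, and that in the worst case they cannot beat the $(k+1)$-th root, both up to polynomial factors. The $(k+1)$-th root is attained when the degeneracy is bounded.
- We deduce that the worst-case number of extra variables needed for polynomial size is of order $m/\log m$. For generic right-hand sides, we also bound the size in terms of the number of upper-level variables.

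### Notation

We write $[m]=\{1,\dots,m\}$ and $\delta=\max\{1,\deg b,\deg\nabla_yf\}$. The rows of $A$ are $a_i^\top$. For $J\subseteq[m]$, let $A_J$ be the submatrix with rows in $J$, and put

$$C(J)=\operatorname{cone}\{a_i:i\in J\},\qquad \nu(J)=|J|-\operatorname{rank}A_J .$$

Both are monotone in $J$. A *basis* of $J$ is a maximal subset indexing linearly independent rows. For $g\in\mathbb R^m_+$, the active set is $I(g)=\{i:g_i=0\}$. Constants in $O(\cdot)$ are absolute.

## 2 Lifts of KKT Sets

**Definition 2.1.** *A $k$-lift of $\mathcal K$ is a list of real polynomials $q_1,\dots,q_s$ in $(x,y,z)$, with $z\in\mathbb R^k$, such that*

$$\mathcal K=\{(x,y):\ \exists z,\ \ q_1(x,y,z)\ge0,\dots,q_s(x,y,z)\ge0\}.$$

*Its size is $\sum_j\max\{1,\deg q_j\}$. The least size of a $k$-lift is denoted by $\sigma_k$.*

An equation counts as two inequalities. Clearly $\sigma_{k+1}\le\sigma_k$. A lift has polynomial size exactly when it has polynomially many constraints of polynomial degree. Size does not count monomials or the lengths of coefficients.

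Following [1], let

$$H=\begin{bmatrix}A^\top\\ \operatorname{diag}(g)\end{bmatrix},\qquad \hat f=\begin{bmatrix}\nabla_yf\\ 0\end{bmatrix}.$$

The multipliers at a feasible point are the nonnegative solutions of $H\lambda=\hat f$.

**Definition 2.2.** *The degeneracy $\kappa$ is the maximum of $\dim\operatorname{Nul}H(x,y)=\nu(I(g(x,y)))$ over all $(x,y)$ with $g(x,y)\ge0$. It is zero if there is no such point.*

Monotonicity of $\nu$ gives $r+\kappa\le m$. A $0$-lift can exist even when no continuous LME does.

**Example 2.3.** Let the follower minimize $y$ subject to $g_1=y-x\ge0$ and $g_2=y+x\ge0$. Then $\kappa=1$. The multiplier is $(1,0)$ for $x>0$ and $(0,1)$ for $x<0$, so every LME is discontinuous at the origin. Nevertheless, $\mathcal K=\{g_1\ge0,\ g_2\ge0,\ -g_1g_2\ge0\}$.

Linear algebra gives lifts of size polynomial in $m,p,\delta$ in two cases.

**No degeneracy.** If $\kappa=0$, substitute $\lambda=(H^\top H)^{-1}H^\top\hat f$ into (1.2) and clear the denominator, which is positive on $\{g\ge0\}$. This gives a $0$-lift. The support vector machine model of [1] is of this type.

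**As many variables as the degeneracy.** Only finitely many subspaces $\operatorname{Nul}H(x,y)$ occur at feasible points, and a generic $M\in\mathbb R^{\kappa\times m}$ is injective on each of them. Append the equations $M\lambda=z$ to $H\lambda=\hat f$ and proceed as before. This gives a $\kappa$-lift.

The question therefore concerns the range $0\le k<\kappa$.

## 3 A Trade-off between Variables and Size

Define

$$\Phi=\binom{\lceil r/2\rceil+\kappa}{\kappa+1},\qquad \Psi=\binom{r+\kappa}{\kappa}.$$

Both are at most $2^m$. Moreover,

$$\Phi\le m^{\kappa+1},\qquad \Psi\le2^\kappa\binom{\lceil r/2\rceil+\kappa}{\kappa}\le m2^\kappa\Phi. \tag{3.1}$$

The next two theorems are proved in Appendices A and B.

**Theorem 3.1.** *There is an absolute constant $c_0$ such that, for every problem $(P_x)$ with polynomial data and every $k\ge0$:*

*(i) $\sigma_k\le c_0\,\delta\,m^6\,\Phi^{1/\max\{k,1\}}$;*

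*(ii) $\sigma_k\le c_0\,\delta\,m^6\,\Psi^{1/(k+1)}$.*

In particular, a $0$-lift always exists. For a convex lower level, it gives a polynomial description of $\mathcal K$ with which (1.1) keeps both its local and its global minimizers.

Call $(P_x)$ *quadratic* if $b$ is affine and $f=\frac12y^\top Gy+(q+Rx)^\top y$ with $G$ positive definite. Open sets of quadratic problems refer to the space of all their coefficients, including the entries of $A$.

**Theorem 3.2.** *Let $r\ge3$ and $\kappa\ge0$, and put $p=r$, $m=r+\kappa$, $n=m-1$. There is a nonempty open set of quadratic problems, each of rank $r$ and degeneracy $\kappa$ and satisfying Slater's condition at every $x$, for which*

$$\sigma_k\ge\Phi^{1/(k+1)}-2\qquad\text{for all }k\ge0 .$$

So the size that these problems require with $k$ extra variables is enough, up to a polynomial factor, for every problem with the same $m,r,\kappa$ when $k+1$ extra variables are allowed.

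By (3.1), the upper and lower bounds match at the *same* $k$, up to a factor $O(\delta m^8)$, in each of the cases

$$k=0,\qquad k(k+1)\ge\kappa+1,\qquad \kappa\le(k+1)\log_2m. \tag{3.2}$$

For example, fix $\kappa$ and $\delta$ and let $m\to\infty$. The worst-case size is then $m^{\kappa/(k+1)+O(1)}$. The first extra variable halves the leading term of the exponent, and the second reduces it to a third.

**Corollary 3.3.** *Let $m\ge4$. Every problem with polynomial data and $m$ constraints has a lift of size $O(\delta m^7)$ with $\lceil m/\log_2m\rceil$ extra variables. If every quadratic problem with $m$ constraints has a $k$-lift of size at most $\Delta$, then*

$$k+1\ge\frac{\lfloor m/4\rfloor}{\log_2(\Delta+2)}.$$

*Proof.* The first claim follows from Theorem 3.1(i) and $\Phi\le2^m$. For the second, apply Theorem 3.2 with $\kappa+1=h:=\lfloor m/4\rfloor$ and $r=m-\kappa$. Then $\Phi\ge\binom{2h}{h}\ge2^h$. ∎

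The polynomials behind Theorem 3.1 may have exponentially many terms. With a slightly weaker exponent, the formula of [1] extends to an explicit lift whose evaluation cost is also controlled.

Let $1\le k\le m$. List the subsets of $[m]$ with at most $\lceil\kappa/k\rceil$ elements as $S_1,\dots,S_N$, so that $N\le(m+1)^{\lceil\kappa/k\rceil}$. Let $\chi:\mathbb R\to\mathbb R^m$ be the polynomial map of degree less than $N$ for which $\chi(i)$ is the indicator vector of $S_i$. Set

$$\tilde H=\begin{bmatrix}A^\top\\ \operatorname{diag}\big(g+\chi(z_1)+\dots+\chi(z_k)\big)\end{bmatrix},\quad D=\det(\tilde H^\top\tilde H),\quad \mu=\operatorname{adj}(\tilde H^\top\tilde H)\tilde H^\top\hat f .$$

**Proposition 3.4.** *The system*

$$g\ge0,\qquad \prod_{i=1}^N(z_l-i)=0\ \ (l\in[k]),\qquad z_0D=1,\qquad \tilde H\mu=D\hat f,\qquad \mu\ge0$$

*is a $(k+1)$-lift of size $\delta N(m+p)^{O(1)}$. Given $g$, $\nabla_yf$ and $z$, it can be evaluated in $N(m+p)^{O(1)}$ arithmetic operations.*

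*Proof.* At a solution, $D>0$ and $\sum_l\chi(z_l)\ge0$. Hence $\lambda=\mu/D$ satisfies (1.2).

Conversely, let $(x,y)\in\mathcal K$. By Carathéodory's theorem, some multiplier $\lambda$ is supported on a basis $B$ of $I(g)$. The set $I(g)\setminus B$ has at most $\kappa$ elements, so it equals $S_{z_1}\cup\dots\cup S_{z_k}$ for some $z_l\in[N]$. Then $\tilde H$ is injective and $\tilde H\lambda=\hat f$. Thus $D>0$ and $\mu=D\lambda$, and the system holds with $z_0=1/D$. The bounds follow from the formulas. ∎

## 4 Application: Problems with Few Hyperparameters

In hyperparameter learning, $m$ grows with the training set while $n$ may stay small. For generic right-hand sides, $n$ controls the size.

**Corollary 4.1.** *(i) Fix $A$ and polynomial $f,b$. For almost every $\beta\in\mathbb R^m$, the problem with right-hand side $b(x)+\beta$ satisfies*

$$\sigma_k\le c_0\,\delta\,m^{6+n/(k+1)}\qquad\text{for all }k\ge0.$$

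*(ii) Let $n\ge2$, $h=\lfloor n/2\rfloor$, $m\ge3h$ and $p=m-h+1$. On a nonempty open set of quadratic problems,*

$$\sigma_k\ge(\lfloor m/h\rfloor-1)^{h/(k+1)}-2\qquad\text{for all }k\ge0.$$

*Proof.* (i) Suppose $\nu(J)>n$. The vectors $A_Jy-b_J(x)$ form a polynomial image of a space of dimension $n+\operatorname{rank}A_J<|J|$, which is a null set in $\mathbb R^J$. So for almost every $\beta$, no such $J$ is active. Hence $\kappa\le n$ and $\Psi\le m^n$, and Theorem 3.1(ii) applies.

(ii) Put $\omega=\lfloor m/h\rfloor-1\ge2$. The polygon $\operatorname{conv}\{(i,i^2):i=0,\dots,\omega\}$ has $\omega+1$ edges. Its lower boundary is the graph of a convex function $\varphi$ with $\omega$ affine pieces. Let $Q\subset\mathbb R^{2h}$ be the product of $h$ copies of the polygon, with coordinates $(u_i,t_i)$. Pad its description to $m$ inequalities by repeating $1\ge0$.

Project $Q$ to $(u_1,\dots,u_h,t_1+\dots+t_h)$. The lower boundary of the image is the graph of $\sum_i\varphi(u_i)$, so the image has at least $\omega^h$ facets. Apply Lemma B.2 with $d=h+1$ and $\kappa=h-1$. If $n$ is odd, add one upper-level variable, and restrict any lift to the hyperplane where it vanishes. ∎

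Thus, even for generic right-hand sides, a size bound whose exponent does not depend on $n$ requires a number of extra variables proportional to $n$.

## 5 Conclusion

The KKT set of a linearly constrained polynomial lower-level problem can always be described without extra variables. Under degeneracy such a description may need exponential size. We determined how extra variables reduce the worst-case size, up to one variable and a polynomial factor. In the cases (3.2), only the polynomial factor remains. We have not decided whether the lower bound $\Phi^{1/(k+1)}$ is attained, up to such a factor, in all the remaining cases.

## Appendix A: Proof of Theorem 3.1

The idea is that $k$ variables of degree $N$ can select one of $N^k$ systems. For part (ii), each system in turn packs about $N$ linear inequalities into a few polynomials of degree about $N$. This accounts for the exponent $1/(k+1)$.

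**Reduction.** A point lies in $\mathcal K$ exactly when $g\ge0$ and $\nabla_yf\in C(I(g))$. One inequality of degree at most $2\delta$ forces $\nabla_yf$ into the row space of $A$. Identify that space with $\mathbb R^r$, and let $v$ be the orthogonal projection of $\nabla_yf$ onto it.

We now treat $g$ and $v$ as independent variables. Let $\mathcal I=\{J\subseteq[m]:\nu(J)\le\kappa\}$. Call $(g,v)$ *admissible* if $g\ge0$ and $I(g)\in\mathcal I$. It suffices to find a system in $(g,v,z)$ that, for admissible pairs, is solvable in $z$ exactly when $v\in C(I(g))$. Substituting the data multiplies its size by at most $\delta$. The row space constraint and $g\ge0$ add $O(\delta m)$.

We may assume $k\le m$, since $\Phi^{1/m},\Psi^{1/(m+1)}\le2$ and $\sigma_k$ is nonincreasing. Lists of inequalities are padded with $0\ge0$ when necessary. Put

$$\Psi_j=\binom{r+j}{j},\qquad w_J(g)=\prod_{i\notin J}g_i .$$

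For $g\ge0$, we have $w_J(g)\ge0$, with strict inequality exactly when $I(g)\subseteq J$. Such products are also used in [2, 6].

**Lemma A.1.** *Let $J\in\mathcal I$ and $T=4m\Phi$.*

*(a) $C(J)$ is the union of at most $T$ cones $C(B)$, where $B$ is a basis of $J$.*

*(b) $C(J)$ is defined by at most $6m^2\Phi$ homogeneous linear inequalities.*

*(c) If $\nu(J)\le j$, then $C(J)$ is defined by at most $3r\Psi_j$ such inequalities.*

*Proof.* Let $V$ be the span of $C(J)$ and $\rho=\dim V$.

(a) The case $\rho\le1$ is clear. Otherwise choose generic $\beta_i>0$ and let
$$P=\{u\in V:a_i^\top u\ge-\beta_i\ \ (i\in J)\}.$$
This polyhedron is pointed, and the tight constraints at each vertex form a basis of $J$. For $v\in C(J)$, the function $v^\top u$ is bounded below on $P$, so it is minimized at a vertex. Then $v\in C(B)$ for the basis $B$ of that vertex.

To count vertices, add the constraint $\sum_{i\in J}a_i^\top u\le R$ with $R$ large. This keeps all vertices and gives a polytope with at most $\rho+\kappa+1$ facets. By McMullen's upper bound theorem [11], a $\rho$-polytope with at most $L$ facets has at most

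$$\binom{L-\lceil\rho/2\rceil}{\lfloor\rho/2\rfloor}+\binom{L-\lfloor\rho/2\rfloor-1}{\lceil\rho/2\rceil-1} \tag{A.1}$$

vertices. For $L=\rho+\kappa+1$, this is at most $2\binom{\lceil r/2\rceil+\kappa+1}{\kappa+1}\le2(\kappa+2)\Phi\le T$.

(b) The space $V$ needs at most $2r$ inequalities. Each facet of $C(J)$ contains a facet of one of the cones in (a), so there are at most $rT$ facets. Finally, $2r+rT\le6m^2\Phi$.

(c) The span of each facet is spanned by $\rho-1$ of the at most $\rho+j$ generators. So there are at most $\binom{r+j}{j+1}\le r\Psi_j$ facets. Add the inequalities for $V$. ∎

Products of facet inequalities were used to describe polygons in [12], and the random parity test below is due to Razborov [13].

**Lemma A.2.** *A cone $C=\{v\in\mathbb R^r:\ell_1(v)\ge0,\dots,\ell_L(v)\ge0\}$, with $\ell_i$ linear, is defined by $(r+1)h_0$ polynomial inequalities of degree at most $2L$, where $h_0=\lceil r\log_2(L+1)\rceil+1$.*

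*Proof.* Call $Z(v)=\{i:\ell_i(v)=0\}$ the *pattern* of $v$. For each pattern $Z$ that occurs, let $V_Z=\{v:\ell_i(v)=0\ (i\in Z)\}$. The points with pattern $Z$ fill the chambers of an arrangement of at most $L$ hyperplanes in $V_Z$. Hence they give at most $\sum_{i\le r}\binom Li\le(L+1)^r$ negative sets $\{i:\ell_i(v)<0\}$.

A uniformly random subset of $[L]\setminus Z$ meets a given nonempty negative set in an odd number of elements with probability $1/2$. Since $2^{h_0}>(L+1)^r$, there are subsets $R_{Z,1},\dots,R_{Z,h_0}$ of $[L]\setminus Z$ such that each nonempty negative set has odd intersection with one of them. For $0\le e\le r$ and $h\in[h_0]$, define

$$P_{e,h}=\sum_{Z:\ \dim V_Z=e}\ \ \prod_{i\in R_{Z,h}}\ell_i\prod_{i\notin Z\cup R_{Z,h}}\ell_i^2 .$$

These polynomials are nonnegative on $C$.

Let $v\notin C$, and put $Z=Z(v)$ and $e=\dim V_Z$. Suppose the term of a pattern $Z'$ in $P_{e,h}$ is nonzero at $v$. Then $Z\subseteq Z'$, so $V_{Z'}\subseteq V_Z$. The dimensions agree, so $v\in V_{Z'}$ and $Z'=Z$. Only the term of $Z$ survives, and it is negative for some $h$. ∎

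**Lemma A.3.** *Let $\mathcal J$ be a family of subsets of $[m]$, and let $S\subseteq[m]$. Suppose each $C(J\setminus S)$, $J\in\mathcal J$, is defined by at most $L\le6m^22^m$ homogeneous linear inequalities. Then there are $O(m^4)$ inequalities in $(g,v)$, of degree at most $m+2L$, with the following property. If $g\ge0$ and $I(g)\in\mathcal J$, they hold exactly when $v\in C(I(g)\setminus S)$.*

*Proof.* By Lemma A.2, write $C(J\setminus S)=\{P_{J,1}\ge0,\dots,P_{J,t}\ge0\}$ with $t=O(m^3)$. Take

$$\sum_{J\in\mathcal J,\ |J|=a}w_J(g)\,P_{J,h}(v)\ge0\qquad(0\le a\le m,\ h\in[t]).$$

Let $I=I(g)$. Only sets $J\supseteq I$ contribute. If $v\in C(I\setminus S)$, then $v\in C(J\setminus S)$ for all such $J$, so every term is nonnegative. Conversely, for $a=|I|$ the only contribution is from $J=I$, and $w_I(g)>0$. ∎

**Lemma A.4.** *Consider a nonempty collection of at most $N^k$ systems, each with $s$ inequalities of degree at most $e$. The union of their solution sets is the projection of a system with $k$ extra variables and $s+1$ inequalities of degree at most $e+2kN$. Each solution has $z\in[N]^k$.*

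*Proof.* Index the systems as $(q_{\alpha,h})_{h\in[s]}$ for $\alpha\in[N]^k$, with repetitions if needed. Let $\Lambda_1,\dots,\Lambda_N$ be the Lagrange interpolation polynomials for the nodes $1,\dots,N$. Take

$$-\sum_{l=1}^k\prod_{i=1}^N(z_l-i)^2\ge0,\qquad \sum_{\alpha}\Lambda_{\alpha_1}(z_1)\cdots\Lambda_{\alpha_k}(z_k)\,q_{\alpha,h}\ge0\quad(h\in[s]).$$

The first inequality forces $z\in[N]^k$. At $z=\alpha$, the others form system $\alpha$. ∎

**The case $k=0$.** Apply Lemma A.3 with $\mathcal J=\mathcal I$ and $S=\emptyset$. Lemma A.1(b) gives size $O(m^6\Phi)$, and Lemma A.1(c) with $j=\kappa$ gives size $O(m^5\Psi)$. This proves both parts for $k=0$, and part (i) for $k=1$.

**Part (i) for $k\ge2$.** For $J\in\mathcal I$, list the cones of Lemma A.1(a) as $C_{J,1},\dots,C_{J,T}$, with repetitions. Each $C_{J,\theta}$ has independent generators, so it is defined by $2r$ linear inequalities $\ell_{J,\theta,h}\ge0$. Put $W_a=\sum_{J\in\mathcal I,\,|J|=a}w_J$. For $0\le a\le m$ and $\theta\in[T]$, consider

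$$-\sum_{a'<a}W_{a'}(g)\ge0,\qquad \sum_{J\in\mathcal I,\ |J|=a}w_J(g)\,\ell_{J,\theta,h}(v)\ge0\quad(h\in[2r]). \tag{A.2}$$

For an admissible pair, $|I(g)|$ is the least $a$ with $W_a(g)>0$. So (A.2) together with $W_a(g)\ne0$ says that $a=|I(g)|$ and $v\in C_{I(g),\theta}$.

Let $N=\lceil T^{1/k}\rceil$, and split $[T]$ into at most $N^{k-1}$ blocks of at most $N$ indices. Fix $a$ and a block. Combine the systems (A.2) of that block by Lemma A.4, using one variable $\zeta$. Then substitute

$$\zeta=z_1W_a(g).$$

Since $\zeta$ must lie in $[N]$, the new system is solvable in $z_1$ exactly when $W_a(g)\ne0$ and (A.2) holds for some $\theta$ in the block. It has $2r+2$ inequalities of degree $O(m^2N)$.

There are at most $(m+1)N^{k-1}\le((m+1)N)^{k-1}$ such systems in $(g,v,z_1)$. Combine them by Lemma A.4, using $z_2,\dots,z_k$. The result is solvable exactly when $v\in C(I(g))$. Its size is $O(m^3N)=O(m^4\Phi^{1/k})$.

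**Part (ii) for $k\ge1$.** Put $D=\Psi^{1/(k+1)}$, and let $j\le\kappa$ be least with $\Psi_j\ge D$. Since $\Psi_0=1$ and $\Psi_i/\Psi_{i-1}\le r+1$,

$$\Psi_j\le(r+1)D,\qquad \Psi/\Psi_j\le D^k .$$

We will delete constraints until the degeneracy is at most $j$. The sets to be deleted come from a random covering argument, similar to the one in [14].

*Claim. There is a family $\mathcal S$ of at most $5m^2D^k$ subsets of $[m]$ with the following property. For all disjoint $B,E\subseteq[m]$ with $|B|\le r$ and $|E|\le\kappa$, some $S\in\mathcal S$ satisfies $S\cap B=\emptyset$ and $|E\setminus S|\le j$.*

Since $r+\kappa\le m$, we may enlarge the sets so that $|B|=r$ and $|E|=\kappa$. Put each index into $S$ independently with probability $(\kappa-j)/(r+\kappa)$. The binomial variable $|S\cap(B\cup E)|$ has mode $\kappa-j$, so it takes this value with probability at least $1/(m+1)$. Given that it does, the intersection lies in $E$ with probability

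$$\binom{\kappa}{\kappa-j}\Big/\binom{r+\kappa}{\kappa-j}=\frac{\Psi_j}{\Psi}.$$

Draw $\lceil2m(m+1)\Psi/\Psi_j\rceil\le5m^2D^k$ independent sets. All of them fail for a given pair with probability at most $\exp(-2m)$. There are at most $3^m$ pairs, which proves the claim.

For $S\in\mathcal S$, let $\mathcal J_S=\{J\in\mathcal I:\nu(J\setminus S)\le j\}$. This family is closed under taking subsets. Let *system $S$* consist of the inequalities of Lemma A.3 for $(\mathcal J_S,S)$, together with

$$2^m\sum_{J\in\mathcal J_S}w_J(g)\ \ge\ \sum_{J\in\mathcal I}w_J(g). \tag{A.3}$$

By Lemma A.1(c), we can take $L=3r\Psi_j$. So system $S$ has $O(m^4)$ inequalities of degree $O(m^2D)$.

Let $(g,v)$ be admissible, and put $I=I(g)$. Suppose system $S$ holds. The right side of (A.3) is at least $w_I(g)>0$, so some $J\in\mathcal J_S$ contains $I$. Hence $I\in\mathcal J_S$, and Lemma A.3 gives $v\in C(I\setminus S)\subseteq C(I)$.

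Conversely, suppose $v\in C(I)$. Choose $J\in\mathcal I$ maximizing $w_J(g)$. The maximum is positive, so $I\subseteq J$. By Carathéodory's theorem, $v\in C(B_0)$ for some $B_0\subseteq I$ with independent rows. Extend $B_0$ to a basis $B$ of $J$. The set $E=J\setminus B$ has at most $\kappa$ elements, so the claim provides $S\in\mathcal S$ for the pair $(B,E)$.

Now $\nu(J\setminus S)=|E\setminus S|\le j$. Thus $J$ and $I$ belong to $\mathcal J_S$, and (A.3) holds by the maximality of $w_J(g)$. Also $v\in C(B_0)\subseteq C(I\setminus S)$. So system $S$ holds.

Finally, combine these systems by Lemma A.4 with $N=\lceil(5m^2)^{1/k}D\rceil$. For $1\le k\le m$, we have $kN=O(m^2D)$. The result has $O(m^4)$ inequalities of degree $O(m^2D)$, hence size $O(m^6D)$. ∎

## Appendix B: Proof of Theorem 3.2

We bound the number of facets by the degree of an algebraic boundary, as was done for semidefinite lifts in [9, 10]. Here the lifted set may be nonconvex, singular and unbounded.

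We use three facts about complex affine varieties [15].

1. The degrees of the irreducible components of a set defined by $k+1$ equations of degree at most $e$ sum to at most $e^{k+1}$.
2. The closure of a linear image of an irreducible variety has no larger degree.
3. A proper irreducible subvariety of degree $e$ lies in a hypersurface of degree at most $e$.

**Lemma B.1.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional polytope with $L$ facets. Suppose $P$ is the projection of $\{(u,z)\in\mathbb R^{d+k}:q_1\ge0,\dots,q_s\ge0\}$, a system of size $\Delta$. Then $L\le(\Delta+2)^{k+1}$.*

*Proof.* Let $E=(\Delta+2)^{k+1}$ and $\pi(u,z)=u$. Choose a finite set $\Gamma\subset\partial P$ such that any complex polynomial of degree at most $E$ that vanishes on $\Gamma$ vanishes on every facet hyperplane. A sufficiently large grid in each facet will do.

Let $q_0=R^2-\|(u,z)\|^2$, and for $\varepsilon\ge0$ define the compact set
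$$Y_\varepsilon=\{q_j\ge-\varepsilon,\ \ j=0,\dots,s\}.$$
For $R$ large, $\Gamma\subseteq\pi(Y_0)\subseteq P$.

Fix $\varepsilon>0$, and put $Q=\prod_{j=0}^s(q_j+\varepsilon)$, which has degree at most $\Delta+2$. The map $(u,z)\mapsto(u,Q)$ from $\mathbb C^{d+k}$ to $\mathbb C^{d+1}$ has rank less than $d+1$ exactly where $\nabla_zQ=0$. By Sard's theorem, its critical values form a constructible null set, so they lie in a proper algebraic subset. We can therefore choose $\eta\in(0,\varepsilon^{s+1})$ such that the projection of

$$\Sigma=\{(u,z)\in\mathbb C^{d+k}:Q=\eta,\ \nabla_zQ=0\}$$

is not Zariski dense in $\mathbb C^d$. By facts 1–3, some nonzero polynomial $h_\varepsilon$ of degree at most $E$ vanishes on $\pi(\Sigma)$. Scale its coefficient vector to have norm one.

Let $V=Y_\varepsilon\cap\{Q\ge\eta\}$. This compact set contains $Y_0$, and all $q_j>-\varepsilon$ on it. Let $u\in\partial\pi(V)$, and choose $z$ with $(u,z)\in V$. Suppose $Q(u,z)>\eta$ or $\nabla_zQ(u,z)\ne0$. Then some $z'$ near $z$ satisfies $Q(u,z')>\eta$ and all $q_j(u,z')>-\varepsilon$. This would make $u$ an interior point of $\pi(V)$. Hence $(u,z)\in\Sigma$, and $h_\varepsilon$ vanishes on $\partial\pi(V)$.

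Let $\varepsilon\to0$ along a sequence for which $h_\varepsilon\to h\ne0$. Take $\gamma\in\Gamma$ and $u\notin P$. By compactness, $u\notin\pi(Y_\varepsilon)$ for small $\varepsilon$, whereas $\gamma\in\pi(V)$. So the segment $[\gamma,u]$ contains a zero of $h_\varepsilon$, and in the limit a zero of $h$. Letting $u\to\gamma$ gives $h(\gamma)=0$. Thus $h$ vanishes on $L$ distinct hyperplanes, and $L\le\deg h\le E$. ∎

**Lemma B.2.** *Let $Q=\{(u,\xi)\in\mathbb R^d\times\mathbb R^\kappa:c+Mu+W\xi\ge0\}$ be a bounded set defined by $m$ inequalities, all of which are strict at some common point. Suppose its projection to $u$ has $L$ facets. Then there is a nonempty open set of quadratic problems with $n=d+\kappa$ and $p=r=m-\kappa$, of degeneracy $\kappa$ and satisfying Slater's condition at every $x$, for which $\sigma_k\ge L^{1/(k+1)}-2$ for all $k$.*

*Proof.* Since $Q$ is bounded, $W\xi\ge0$ implies $\xi=0$. In particular, $W$ has rank $\kappa$. Choose $A\in\mathbb R^{m\times(m-\kappa)}$ with $\operatorname{Nul}(A^\top)=\operatorname{range}W$. Then $[A\ \ W]$ is invertible. For $x=(u,s)\in\mathbb R^d\times\mathbb R^\kappa$, consider

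$$\min_y\ \tfrac12\|y\|^2+(c+Mu)^\top Ay\quad s.t.\quad Ay-Ws\ge0. \tag{B.1}$$

The space $\operatorname{Nul}(A^\top)$ contains no nonzero nonnegative vector. By Gordan's theorem, $Ay>0$ for some $y$. This gives Slater's condition at every $x$, also after a small change of the coefficients.

Take any quadratic problem sufficiently close to (B.1), and let $A'$ be its constraint matrix. Its equation $g=0$ determines $(s,y)$ as an affine function of $u$, with coefficients close to zero. On this affine subspace all constraints are active. So the rank is $m-\kappa$ and the degeneracy is $\kappa$. There, $\nabla_yf$ is an affine function $v(u)$ whose coefficients are close to those of $A^\top(c+Mu)$.

Let $U=A'(A'^\top A')^{-1}$, and define

$$c'+M'u=c+Mu+U\big(v(u)-A'^\top(c+Mu)\big),\qquad W'=(I_m-UA'^\top)W .$$

Then $(c',M',W')$ is close to $(c,M,W)$. The solutions of $A'^\top\lambda=v(u)$ are the vectors $c'+M'u+W'\xi$. So the slice of $\mathcal K$ by $\{g=0\}$, in the coordinates $u$, is the projection $P'$ of
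$$Q'=\{(u,\xi):c'+M'u+W'\xi\ge0\}.$$

Boundedness and strict feasibility imply that $Q'\to Q$ in the Hausdorff metric as the perturbation vanishes. A full-dimensional limit of polytopes with fewer than $L$ facets has fewer than $L$ facets, as one sees by passing to limits of their normalized facet inequalities. Hence, for all small perturbations, $P'$ is a $d$-polytope with at least $L$ facets.

Restricting a $k$-lift of $\mathcal K$ to the affine subspace $\{g=0\}$ does not increase its size. Lemma B.1 now gives $L\le(\sigma_k+2)^{k+1}$. ∎

To prove Theorem 3.2, take the cyclic polytope of dimension $d=r-1$ with $m=r+\kappa$ vertices. Its number of facets is given by (A.1) with $\rho=d$ and $L=m$ [11]. This is at least

$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}=\binom{\lceil r/2\rceil+\kappa}{\kappa+1}=\Phi .$$

The polytope is an affine image of a simplex of dimension $m-1=d+\kappa$, which has $m$ facets. In suitable affine coordinates on the simplex, this map is $(u,\xi)\mapsto u$. Lemma B.2 completes the proof. ∎
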